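# Box Counting for Noisy Hölder Functions: the Resolution Limit and a Transition at Dimension 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractal dimension of a curve is computed from its box counts at small scales $\epsilon$. This paper asks how accurately any method can recover these counts, in the normalized form known as the $\epsilon$-variation, from $n$ equispaced observations with Gaussian errors. The function lies in a Hölder ball of exponent $\alpha=2-\Delta\in(0,1)$, and $\alpha$ and the noise level are known. For functions whose variation is of order $\epsilon^\alpha$, uniformly vanishing relative error is possible if and only if $\epsilon\ge n^{-1/(5-2\Delta)-o(1)}$. For this task, therefore, no method improves the exponent that Wang (1997) obtained for wavelet shrinkage. In Wang's range of scales we find the minimax risk over the ball with its exact constant. At the limiting scale the best relative error has order $(\log\log n/\log n)^{\min(1,\,4-2\Delta)}$, up to a power of $\log\log n$ when $\Delta=3/2$. The transition at dimension $3/2$ comes from the polynomial approximation of the maximum of a Hölder sequence.

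**Keywords:** BOX COUNTING; FRACTAL FUNCTION; MINIMAX LOWER BOUND; POLYNOMIAL APPROXIMATION; WAVELET SHRINKAGE.

**Running Title:** Box Counting under Noise.

## 1 Introduction

The roughness of a profile or a signal is usually measured by counting the boxes of side $\epsilon$ that its graph meets. Noise corrupts the count when $\epsilon$ is small, and denoising may remove the very oscillations that were to be counted. Wang (1997) showed that wavelet shrinkage retains the roughness of a function of dimension $\Delta$ at scales down to $n^{-1/(5-2\Delta+\eta)}$, for any $\eta>0$. His theorem concerns sums of absolute wavelet coefficients, and its proof shows that the thresholded and true sums have ratio tending to one. His examples compute the dimension from the geometric counts. He left open the rate of convergence, and he gave no lower bound.

This paper determines how well the geometric counts can be recovered by any method, over a Hölder ball of known exponent $\alpha=2-\Delta$. In Wang's range of scales we obtain the exact asymptotic minimax risk, and wavelet shrinkage attains its order in probability. At scales finer than $n^{-1/(5-2\Delta)}$ by a power of $n$, no estimate has uniformly vanishing relative error. At that scale itself the optimal relative error is logarithmic, and its exponent changes form at $\Delta=3/2$.

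Most work on roughness under noise assumes a stochastic model. Gloter and Hoffmann (2007) and Szymanski (2022), for instance, give optimal rates for the Hurst parameter of a noisy fractional process. For deterministic functions the closest results are of two kinds. Korostelev (1993) and Donoho (1994) found the exact risk in supremum norm, and Lepski (1993) treated the maximum of a signal. Our kernel estimate adapts their ideas. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) estimated $L_1$ and $\ell_1$ norms by unbiased estimation of approximating polynomials, and proved lower bounds by matching moments. We follow that scheme at fine scales.

Neither group of results covers a box count, which is an average of about $1/\epsilon$ local maxima and minima. A lower bound must defeat the averaging, and an upper bound must approximate a function of a growing number of variables. For the first task we use the dual polynomial for the Boolean OR function (Nisan and Szegedy 1994; Špalek 2008). The resulting problem resembles population recovery (Polyanskiy, Suresh and Wu 2017). For the second we borrow the recursive amplification used in quantum search (Høyer, Mosca and de Wolf 2003; Aaronson and Ambainis 2005). Goćwin (2005) found the quantum query complexity of maximizing a Hölder function, but we need a polynomial in the function values, which that bound does not supply. No quantum computation is used below.

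Section 2 reviews box counts, and Section 3 constructs the polynomials. Section 4 contains the main results, Section 5 works out two cases, and Section 6 lists what remains open.

## 2 Box Counts

Fix $0<\alpha<1$, put $\Delta=2-\alpha$, and let $\mathcal F$ be the set of functions on $[0,1]$ with $|f(x)-f(x')|\le|x-x'|^\alpha$. We call $I_x=[x-\epsilon,x+\epsilon]\cap[0,1]$ a window. The $\epsilon$-variation of $f$ is

$$V_f(\epsilon)=\int_0^1\mathrm{osc}_\epsilon(x)\,dx,\qquad \mathrm{osc}_\epsilon(x)=\max_{I_x}f-\min_{I_x}f .$$

The number of grid squares of side $2\epsilon$ that meet the graph, averaged over translations of the grid, is $V_f(\epsilon)/(4\epsilon^2)+O(1/\epsilon)$. The fractal dimension is $\Delta(f)=2-\lim_{\epsilon\to0}\log V_f(\epsilon)/\log\epsilon$ (Tricot 1995), and the algorithm in Wang (1997) is a regression on values of $\log V_f(\epsilon)$. For $f\in\mathcal F$ and continuous $g$,

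$$V_f(\epsilon)\le(2\epsilon)^\alpha,\qquad |V_f(\epsilon)-V_g(\epsilon)|\le2\|f-g\|_\infty. \tag{1}$$

We also need a classical property of parallel sets.

**Lemma 1** *For continuous $f$, the ratio $V_f(\epsilon)/\epsilon$ is nonincreasing in $\epsilon$.*

Proof. For closed $A\subset[0,1]$, let $m_A(\epsilon)$ be the measure of the set of points of $[0,1]\setminus A$ within $\epsilon$ of $A$. If $A$ is nonempty, a complementary interval of length $\ell$ contributes $\min(\ell,2\epsilon)$ or $\min(\ell,\epsilon)$. Hence $m_A(\epsilon)/\epsilon$ is nonincreasing. By Fubini's theorem, $V_f(\epsilon)=\int\{m_{\{f\ge t\}}(\epsilon)+m_{\{f\le t\}}(\epsilon)\}\,dt$. □

The ball $\mathcal F$ contains smooth functions, so we also consider a subclass of fractal ones. Let $\psi$ be a continuously differentiable Daubechies wavelet, and let $\theta_{j,k}$ be the wavelet coefficients of $f$. The hypothesis of Wang's theorem is

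$$\Delta(f)=\frac32+\lim_{j\to\infty}\frac1j\log_2\sum_k|\theta_{j,k}|. \tag{2}$$

Let $\mathcal G$ consist of the $f\in\mathcal F$ that satisfy (2) and have $V_f(\epsilon)\ge c_*\epsilon^\alpha$ for all $\epsilon\le1/8$. Here $c_*>0$ is a fixed, sufficiently small constant. Every member of $\mathcal G$ has dimension $\Delta$.

To see that $\mathcal G$ is large, put $f_0=a\sum2^{-j(\alpha+1/2)}\psi_{j,k}$, summed over the wavelets supported in $[2/3,5/6]$. For small $a>0$ we have $2f_0\in\mathcal F$ (Daubechies 1992, section 9.2). A coefficient at level $j$ is at most a constant times $2^{-j/2}$ times the oscillation on the support of its wavelet. Taking $2^{-j}$ to be a small multiple of $\epsilon$ gives $V_{f_0}(\epsilon)\ge c_*\epsilon^\alpha$. If $g\in\mathcal F$ vanishes outside $[0,1/4]$, then

$$f=f_0+g/2\in\mathcal G,\qquad V_f(\epsilon)=V_{f_0}(\epsilon)+V_g(\epsilon)/2\quad(\epsilon\le1/8). \tag{3}$$

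Indeed, no window meets both supports, and $\sum_k|\theta_{j,k}|$ is of exact order $2^{j(1/2-\alpha)}$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, the noise level and the wavelet.

## 3 Polynomials

Define

$$U_N=\{u\in\mathbb R^N:\ u_1=0,\ |u_i-u_j|\le|i-j|^\alpha\}.$$

Put $D(N)=N^{\max(\alpha,1/2)}$ if $\alpha\ne1/2$, and $D(N)=N^{1/2}(\log2N)^5$ if $\alpha=1/2$.

**Proposition 1** *There is a polynomial $P_N$ of total degree at most $CD(N)$ such that $|P_N(u)-\max_iu_i|\le16$ on $U_N$.*

The proof takes three lemmas. We use three classical facts (DeVore and Lorentz 1993).

- **Jackson.** For every $d\ge1$, some even trigonometric polynomial of degree at most $d$ is a probability density on $[-\pi,\pi]$ with first absolute moment at most $C/d$.
- **Markov.** A polynomial of degree at most $k$ that maps $[0,1]$ into itself has Lipschitz constant at most $k^2$ there.
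- **Bernstein.** A polynomial $p$ of degree at most $d$ satisfies $|p(\zeta)|\le(1+2|\zeta|)^d\max_{[-1,1]}|p|$ for complex $\zeta$.

**Lemma 2** *Let $A\ge\delta>0$ and $0<\gamma<1$. There are finitely many polynomials $q_z$, indexed by real numbers $z$ and of degree at most $CA/(\gamma\delta)$, such that for $|s|\le A$,*

$$q_z(s)\ge0,\qquad\sum_zq_z(s)=1,\qquad\sum_{s\le z\le s+\delta}q_z(s)\ge1-\gamma .$$

Proof. Write $s=A\cos\varphi$ and $Y=A\cos(\varphi+\Theta)$, where $\Theta$ has Jackson's density. Then $E|Y-s|\le CA/d$. The probability that $Y$ lies in a given Borel set is an even trigonometric polynomial in $\varphi$, and so a polynomial in $s$ of degree at most $d$.

Let $q_z(s)$ be the probability that $Y+\delta/4$, rounded up to a multiple of $\delta/2$, equals $z$. The rounded value lies in $[s,s+\delta]$ unless $|Y-s|>\delta/4$. That event has probability at most $4CA/(d\delta)$, which is at most $\gamma$ for a suitable $d$. □

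A *search of type* $(N,p,\beta,\tau,d)$ assigns to each real $t$ polynomials $W_1^t,\dots,W_N^t$ of degree at most $d$ such that, on $U_N$,

(S1) $W_i^t\ge0$ and $\sum_iW_i^t\le1$;

(S2) $\sum_iW_i^t\ge p$ whenever $\max u\ge t$;

(S3) the sum of $W_i^t$ over the $i$ with $u_i<t-\tau$ is at most $\beta$.

One may read $W_i^t(u)$ as the probability of reporting $i$ as a place where $u$ nearly reaches $t$. We amplify these probabilities with $F_k(s)=\sin^2(k\arcsin\sqrt s)$. This is a polynomial of degree $k$ with $F_k'(0)=k^2$ and $0\le F_k(s)\le\min(1,k^2s)$ on $[0,1]$.

**Lemma 3** *Suppose a search of type $(N,p,\beta,\tau,d)$ exists. Let $B,k\ge2$ be integers with $a=k^2p/B\le k^{-2}$, and let $0<\gamma\le\beta<1$ and $0<\delta\le1$. Then there is a search of type*

$$\Big(BN,\ \ a-2k^2a^2-4k^2\beta,\ \ \gamma,\ \ \tau+2\delta,\ \ kd+\frac{Ck(BN)^\alpha}{\gamma\delta}\Big).$$

Proof. Take $q_z$ from Lemma 2 with $A=(BN)^\alpha$. Cut $u\in U_{BN}$ into $B$ blocks of length $N$. Let $s_j$ be the first entry of block $j$, and let $u^{(j)}\in U_N$ be that block minus $s_j$. If $i$ is position $i'$ of block $j$, put

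$$v_i=\frac1B\sum_zq_z(s_j)\,W_{i'}^{t-z}(u^{(j)}),\qquad S=\sum_iv_i\in[0,1].$$

If block $j$ has an entry at least $t$, then $\max u^{(j)}\ge t-z$ for all $z\ge s_j$. Hence $\max u\ge t$ implies $S\ge(1-\gamma)p/B\ge a/k^2-\gamma$.

Call $i$ low if $u_i<t-\tau-\delta$. For low $i$ and $z\le s_j+\delta$ we have $u^{(j)}_{i'}<t-z-\tau$. By (S3), the sum of $v_i$ over low $i$ is at most $\beta+\gamma$.

Let $Q(s)=(1-k^2a)F_k(s)+k^2as$. It vanishes at zero and maps $[0,1]$ into itself. Also

$$Q(s)\ge a-2k^2a^2\qquad(a/k^2\le s\le1). \tag{4}$$

For $s\ge k^{-2}$ the linear term gives (4). For smaller $s$ we have $\sqrt a\le k\arcsin\sqrt s\le\pi/2$, so $F_k(s)\ge\sin^2\sqrt a\ge a-a^2/3$, and (4) again follows.

Let $\chi=\sum_{z\ge t-\tau-\delta}q_z$. Then $\chi(u_i)\ge1-\gamma$ if $i$ is not low, and $\chi(u_i)\le\gamma$ if $u_i<t-\tau-2\delta$. The new polynomials are

$$\widetilde W_i^t=v_i\,\chi(u_i)\,Q(S)/S .$$

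Properties (S1) and (S3) and the degree bound are immediate. By Markov's inequality $Q$ is $k^2$-Lipschitz, and in particular $Q(S)/S\le k^2$. So if $\max u\ge t$,

$$\sum_i\widetilde W_i^t\ge Q(S)-k^2(\beta+\gamma)-\gamma\ge a-2k^2a^2-k^2\gamma-k^2(\beta+\gamma)-\gamma .$$

Since $\gamma\le\beta$, this proves (S2). □

**Lemma 4** *For every $N$ and $t$ there is a polynomial $T$ of degree at most $CD(N)$, with values in $[0,1]$ on $U_N$, such that $T\ge2/3$ if $\max u\ge t$, and $T\le1/3$ if $\max u<t-4$.*

Proof. Choose $k$ and $B$ from the table, and put $\kappa=1/(200k^2)$. By repeating the last entry of $u$, we may assume that $N=B^J$ with $J\ge1$.

| | $B$ | choice of $k$ | $p_l$ | $\delta_l$ |
|---|---|---|---|---|
| $\alpha<1/2$ | $2k^2$ | $k>8B^\alpha$ | $\kappa(2^{-l}+4^{-l})$ | $2^{-l}$ |
| $\alpha=1/2$ | $k^2$ | $k=2$ | $\kappa/(J+l)$ | $1/J$ |
| $\alpha>1/2$ | $k^2/2$ | $k$ even, $B^\alpha>2k$ | $\kappa$ | $2^{l+1-J}$ |

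In each row $p_{l+1}\le p_l$ and

$$(k^2/B)p_l-12k^2p_l^2\ge p_{l+1}. \tag{5}$$

Indeed, $(k^2/B)p_l-p_{l+1}$ equals $\kappa4^{-l-1}$, $\kappa/\{(J+l)(J+l+1)\}$ and $\kappa$ in the three rows.

On $U_1=\{0\}$ start with the constant $W_1^t=1\{t\le0\}$. For $l=0,\dots,J-1$ apply Lemma 3 with $p=p_l$, $\beta=p_l^2$, $\gamma=p_{l+1}^2$ and $\delta=\delta_l$. Since $a\le2p_l$, (5) shows that the new value of $p$ is at least $p_{l+1}$. As $2\sum\delta_l\le4$, we obtain a search of type $(N,p_J,p_J^2,4,d_J)$ with

$$d_J\le C\sum_{l<J}\frac{k^{J-l}B^{l\alpha}}{p_{l+1}^2\,\delta_l}.$$

In the three rows this is at most $Ck^J$, $CN^{1/2}J^4$ and $CN^\alpha$.

Let $k'=\lceil(3/p_J)^{1/2}\rceil$ and $Q(s)=1-F_{k'}(s)/(k'^2s)$. This polynomial vanishes at zero and maps $[0,1]$ into itself. It is at least $2/3$ for $s\ge p_J$. By Markov's inequality it is at most $12p_J\le1/3$ for $s\le p_J^2$. So $T=Q(\sum_iW_i^t)$ has the required values. Its degree is at most $k'd_J\le CD(N)$, where in the first row we use $2^{J/2}k^J=N^{1/2}$. □

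Proof of Proposition 1. For $15\le\ell\le N^\alpha$ put $m=\lfloor(\ell/15)^{1/\alpha}\rfloor$ and $u_i'=m^{-\alpha}u_{1+(i-1)m}$. Then $u'\in U_{\lceil N/m\rceil}$ and $0\le\max u-m^\alpha\max u'\le m^\alpha$.

Apply Lemma 4 to $u'$ with threshold $tm^{-\alpha}-1$. Let $T_{t,\ell}(u)$ be the probability of a majority of successes in $O(\log\ell)$ independent trials with success probability $T(u')$. With enough trials,

$$T_{t,\ell}\ge1-\ell^{-2}\ \text{ if }\max u\ge t,\qquad T_{t,\ell}\le\ell^{-2}\ \text{ if }\max u<t-\ell/3 .$$

This polynomial has degree at most $CD(\lceil N/m\rceil)\log\ell\le CD(N)\ell^{-1/2}\log\ell$.

Now run a random search starting from the interval $[0,N^\alpha]$. While the current interval $[a,a+\ell]$ has $\ell\ge15$, keep its upper two thirds with probability $T_{a+2\ell/3,\ell}(u)$, and its lower two thirds otherwise. Let $P_N(u)$ be the expected left endpoint of the final interval. The lengths form a fixed geometric sequence, so $P_N$ is a polynomial of degree at most $CD(N)\sum\ell^{-1/2}\log\ell\le CD(N)$.

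The maximum is first lost from an interval of length $\ell$ with probability at most $\ell^{-2}$, and the final error is then at most $\ell$. Hence $|P_N(u)-\max u|\le15+\sum\ell^{-1}\le16$. □

The lower bounds use two pairs of distributions that polynomials cannot tell apart. Both are known. Part (a) is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on the approximation of $|x|$. Part (b) is a variant of the construction of Špalek (2008); see also Bun and Thaler (2015).

**Lemma 5** *(a) For even $d$ there are two distributions on $[-1,1]$ whose moments agree up to order $d$ and whose first absolute moments differ by at least $c/d$.*

*(b) For integers $d\ge1$ and $K\ge2$, and $m=Kd^2$, there are distributions $\nu_0,\nu_1$ of a vector $b\in\{0,1\}^m$ whose moments agree up to total order $d$, with $\nu_1(b=0)=0$ and $\nu_0(b\ne0)\le7/K$.*

Proof of (b). On the $d+2$ nodes $0,1,K,4K,\dots,d^2K$, let $\omega(x)$ be proportional to $1/\prod_{x'\ne x}(x'-x)$, with $\omega(0)=1$. These are the weights of a divided difference, so they annihilate polynomials of degree at most $d$. We have $\omega(1)<0$ and

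$$|\omega(Ki^2)|=\frac{2\,d!^2}{(Ki^2-1)(d-i)!\,(d+i)!}\le\frac4{Ki^2}.$$

The positive and negative parts of $\omega$ have the same mass, which is at least one. Normalize them, and use them as the laws of the number $x$ of ones in $b$ under $\nu_0$ and $\nu_1$ respectively. Place the ones uniformly at random. Given $x$, the mean of a product of $l$ distinct coordinates is a polynomial in $x$ of degree $l$, so the moments agree. Finally, $\sum_i4/(Ki^2)\le7/K$. □

## 4 Minimax Risk of Box Count Estimates

We observe

$$y_i=f(x_i)+\sigma z_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

where the $z_i$ are independent standard normal variables, and $\alpha$ and $\sigma$ are fixed and known. Throughout, $\epsilon=\epsilon_n\le1/8$ and $n$ is large. Define

$$R_n(\epsilon)=\inf_{\hat V}\sup_{f\in\mathcal F}E|\hat V-V_f(\epsilon)|,\qquad h=(\sigma^2/n)^{1/(2\alpha+1)}.$$

Since $2\alpha+1=5-2\Delta$, the scale $h$ is the limit of Wang's range. Lower bounds on $R_n$ apply to every denoised curve $\hat f$, by taking $\hat V=V_{\hat f}(\epsilon)$. They rest on the usual two-prior argument.

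**Lemma 6** *Let $v_0<v_1$. Suppose that $V_f(\epsilon)\le v_0$ under a prior $\Pi_0$ and $V_f(\epsilon)\ge v_1$ under a prior $\Pi_1$, each with probability at least $1-\zeta$. Suppose also that the two laws of the data are within $\zeta$ in total variation. Then every estimate has maximal risk at least $(1-3\zeta)(v_1-v_0)/2$. If $\zeta\le1/9$, then for some $f$ its error is at least $(v_1-v_0)/2$ with probability at least $1/3$.*

Proof. Let $\phi$ be $(\hat V-v_0)/(v_1-v_0)$ clipped to $[0,1]$. The two Bayes risks are at least $(v_1-v_0)(E_0\phi-\zeta)$ and $(v_1-v_0)(1-E_1\phi-\zeta)$. Add them and use $E_1\phi-E_0\phi\le\zeta$. For the last assertion, argue in the same way with $\phi=1\{\hat V\ge(v_0+v_1)/2\}$. □

The first theorem covers the coarser scales. Put

$$r_n=\left\{\frac{(\alpha+1)(2\alpha+1)}{2\alpha^2}\,\frac{\sigma^2\log(\epsilon/h)}n\right\}^{\alpha/(2\alpha+1)}.$$

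**Theorem 1** *If $\epsilon\ge h(\log n)^5$, then $c\,r_n\le R_n(\epsilon)\le\{1+o(1)\}r_n$. If moreover $\log(\epsilon/h)/\log\log n\to\infty$, then $R_n(\epsilon)/r_n\to1$.*

Proof. Let $\Lambda_w(x)=(w^\alpha-|x|^\alpha)_+$ and $w_*=r_n^{1/\alpha}$. Direct integration gives

$$\frac n{\sigma^2}\int\Lambda_{w_*}^2=2\log(\epsilon/h),\qquad\frac{\int\Lambda_{w_*}^2}{\int\Lambda_{w_*}}=r_n-a_n,\qquad\text{where }a_n=\frac{r_n}{2\alpha+1}. \tag{6}$$

The ratio $w_*/h$ has order $\{\log(\epsilon/h)\}^{1/(2\alpha+1)}$, so $h=o(w_*)$ and $w_*=o(\epsilon)$. Since $nw_*\to\infty$, the sums over design points below are asymptotic to the corresponding integrals.

*Upper bound.* At each grid point $z\in h\mathbb Z\cap[0,1]$, let $\tilde f(z)$ be the average of the $y_i$ with weights $\Lambda_{w_*}(x_i-z)$. By (6), the weighted mean of $|x-z|^\alpha$ on either side of $z$ is $a_n$, and truncation at an end of $[0,1]$ can only reduce it. So the bias is at most $\{1+o(1)\}a_n$.

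The standard deviation of $\tilde f(z)$ is asymptotic to $(r_n-a_n)\{2\log(\epsilon/h)\}^{-1/2}=o(r_n)$. The exceptions are $O(w_*/h)$ grid points near the ends, where it is larger by at most a bounded factor. A window contains at most $3\epsilon/h$ grid points. Let $M_x$ be the largest value of $|\tilde f(z)-E\tilde f(z)|$ over those in $I_x$. A union bound gives $E\{M_x-(r_n-a_n)\}_+=o(r_n)$.

Let $\tilde O(x)$ be the range of $\tilde f$ over the grid points in $I_x$. Then $\tilde O(x)\le\mathrm{osc}_{\epsilon+w_*}(x)+2M_x$. For a lower bound, evaluate $\tilde f$ at two nonrandom grid points of $I_x$ within $h$ of the extrema of $f$ on $I_x$. By Lemma 1 and (1),

$$V_f(\epsilon+w_*)-V_f(\epsilon)\le(w_*/\epsilon)(2\epsilon)^\alpha=o(r_n).$$

Integrating over $x$, we get

$$-2a_n-Y\le\int_0^1\tilde O(x)\,dx-V_f(\epsilon)\le2(r_n-a_n)+Y,$$

where $Y\ge0$ and $EY=o(r_n)$ uniformly in $f$. Therefore

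$$\hat V=\int_0^1\tilde O(x)\,dx-(r_n-2a_n) \tag{7}$$

has risk at most $\{1+o(1)\}r_n$.

*Lower bound.* Fix $\lambda\in(0,1)$ and a large integer $K$. Put $w=\lambda w_*$, $d=\lceil2\log n\rceil$ and $m=Kd^2$. Divide $[0,1]$ into $\lceil4/\epsilon\rceil$ equal cells. Every window contains two consecutive cells and meets at most twelve. In each cell place $m$ groups of $M$ intervals of length $(2+2^{1/\alpha})w$, all disjoint, with $M$ as large as possible. Then

$$\log M=\{1+o(1)\}\log(\epsilon/h)-2\log\log n. \tag{8}$$

Under $\Pi_s$, $s=0,1$, draw $b$ from the law $\nu_s$ of Lemma 5(b), independently for each cell. In every group $i$ with $b_i=1$, choose one interval uniformly and center a spike $\pm\Lambda_w$ in it. The sign alternates from cell to cell. Each spike lies in $\mathcal F$, and distinct supports are at least $2^{1/\alpha}w$ apart, so the sum lies in $\mathcal F$.

Under $\Pi_1$ every window contains spikes of both signs, so $V_f(\epsilon)=2w^\alpha$. Under $\Pi_0$ we have $EV_f(\epsilon)\le2w^\alpha\cdot84/K$. Hence $V_f(\epsilon)\le2w^\alpha K^{-1/2}$ with $\Pi_0$-probability at least $1-84K^{-1/2}$.

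It remains to compare the laws of the data. Let $P_i^0$ and $P_i^1$ be the laws of the observations in group $i$ given $b_i=0$ and $b_i=1$. Their likelihood ratio is $M^{-1}\sum_{j\le M}Z_j$. Under $P_i^0$ the $Z_j$ are independent, with mean one and $EZ_j^p=\exp\{p(p-1)\mu_j^2/2\}$, where by (6)

$$\mu_j^2=\{2+o(1)\}\lambda^{2\alpha+1}\log(\epsilon/h).$$

Suppose that $\mu_j^2\le2r\log M$ for all $j$, with $1<p\le2$ and $pr<1$. For independent centered variables, $E|\sum X_j|^p\le2\sum E|X_j|^p$ (von Bahr and Esseen 1965). Since $E|Z_j-1|^p\le2EZ_j^p$, it follows that

$$\|P_i^1-P_i^0\|_1\le\tau_n:=4M^{-(p-1)(1-pr)/p}.$$

Given $b$, the observations in the groups of one cell have law $\bigotimes_i\{P_i^0+b_i(P_i^1-P_i^0)\}$. Expand this product as a polynomial in $b$. The terms of degree at most $d$ have the same mean under $\nu_0$ and $\nu_1$. If $\tau_n\log n\to0$, the $L_1$ distance between the two mixtures is therefore at most

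$$\sum_{l>d}\binom ml\tau_n^l\le\sum_{l>d}(eKd\,\tau_n)^l\le e^{-d}\le n^{-2}$$

for large $n$. There are fewer than $n$ cells, so the distance for the whole sample tends to zero.

If $\epsilon\ge h(\log n)^5$, then (8) gives $\log M\ge\{3/5-o(1)\}\log(\epsilon/h)$. Take $\lambda^{2\alpha+1}=1/20$, $r=1/10$ and $p=2$. Then $\tau_n\le(\log n)^{-6/5+o(1)}$, and Lemma 6 with a large fixed $K$ gives $R_n\ge cr_n$.

If $\log(\epsilon/h)/\log\log n\to\infty$, then $\log M\sim\log(\epsilon/h)$, and $M$ exceeds every power of $\log n$. Any $\lambda<1$ is then allowed, with $\lambda^{2\alpha+1}<r<1$ and $p$ close to one. Lemma 6 gives

$$\liminf R_n/r_n\ge\lambda^\alpha(1-K^{-1/2})(1-252K^{-1/2}).$$

Let $K\to\infty$ and $\lambda\to1$. □

For fixed $\epsilon$, $r_n$ is asymptotic to Korostelev's supremum-norm risk. The upper bound treats each window separately, so the theorem shows that averaging over polynomially many windows does not even improve the constant. At finer scales averaging does help. Put

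$$H=\max(1,h/\epsilon)\log n,\qquad L=1+\frac{\log n}{\log H}.$$

**Theorem 2** *Let $\epsilon\le h$. If $\alpha\ne1/2$, then*

$$c\,\epsilon^\alpha L^{-\min(1,2\alpha)}\le R_n(\epsilon)\le C\,\epsilon^\alpha L^{-\min(1,2\alpha)}.$$

*If $\alpha=1/2$, the same holds with an extra factor $(\log2L)^5$ on the right. The upper bounds remain valid for $\epsilon\le h(\log n)^5$.*

Proof. *Upper bound.* We choose a small constant $c_0$ below, and then a large constant $L_0$. If $L\le L_0$, the estimate $\hat V=0$ suffices by (1).

Otherwise put $d=\lfloor c_0L\rfloor$. Let $N\le d^2$ be the largest integer for which the degree bound in Proposition 1 is at most $d$. It is enough to attain risk $C(\epsilon/N)^\alpha$. Note that $N\le(\log n)^2$, while $L>L_0$ implies $n\epsilon\ge nh\,n^{-1/(L_0-1)}\ge n^c$.

Split the design points of $I_x$ into $N$ consecutive groups of equal size $m$, discarding fewer than $N\le m$ points. Then $w=m/n$ has order $\epsilon/N$. Let $\bar f_i$ be the mean of $f$ over group $i$. The groups are translates of one another, so $u=w^{-\alpha}(\bar f_i-\bar f_1)_{i\le N}$ belongs to $U_N$. With $G(u)=P_N(u)+P_N(-u)$, Proposition 1 and the Hölder condition give

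$$|w^\alpha G(u)-\mathrm{osc}_\epsilon(x)|\le Cw^\alpha. \tag{9}$$

The same group means computed from the data give $u+\xi$. Here $\xi$ is a centered Gaussian vector with known covariance, $\xi_1=0$, and standard deviations at most $\sqrt2(h/w)^{\alpha+1/2}\le CH^3$. Let $\xi'$ be an independent copy of $\xi$, and define

$$\hat O(x)=w^\alpha E\{G(u+\xi+\mathrm i\xi')\mid y\},\qquad\hat V=\int_0^1\hat O(x)\,dx,$$

where $\mathrm i=\sqrt{-1}$. These quantities are real because $\xi'$ is symmetric. The moment generating function of $\xi+\mathrm i\xi'$ is identically one, so $E\hat O(x)=w^\alpha G(u)$. By (9), the bias of $\hat V$ is at most $C(\epsilon/N)^\alpha$.

For the variance, note that $U_N$ contains the cube $\{v:v_1=0,\ \|v\|_\infty\le1/2\}$, on which $|G|\le33$. Take a complex vector $v+\mathrm iv'$ with first coordinate zero, and put $\rho=\max(1,4\|v+\mathrm iv'\|_\infty)$. The polynomial $(s,s')\mapsto G\{(sv+s'v')/\rho\}$ is bounded by 33 on $[-1,1]^2$. Bernstein's inequality in each variable yields

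$$|G(v+\mathrm iv')|\le33\,(3\rho)^{2d}.$$

Since $\|u\|_\infty\le N\le H^2$ and $d\le H$, Gaussian moment bounds give $E\hat O(x)^2\le w^{2\alpha}H^{C_1d}$, with $C_1$ independent of $c_0$. Now $H^{L-1}=n$, so a small $c_0$ makes $H^{C_1d}\le n^{1/4}$. The variables $\hat O(x)$ and $\hat O(x')$ are independent when $|x-x'|>2\epsilon$. Hence

$$\mathrm{var}(\hat V)\le C\epsilon\,n^{1/4}(\epsilon/N)^{2\alpha}.$$

This is $o\{(\epsilon/N)^{2\alpha}\}$, because $\epsilon\le Cn^{-1/3}(\log n)^5$.

*Lower bound.* Let $d$ be the least even integer with $d\ge AL$, where $A$ is a large constant. Use the cells $[(4k-2)\epsilon,(4k-1)\epsilon]$, $1\le k\le1/(16\epsilon)$. They lie in $[0,1/4]$, and no window meets two of them.

On the cells place translates of independent copies $g_k$ of a random function $g$, which has Hölder constant $1/2$ and vanishes outside $[0,\epsilon]$. Their sum $f$ lies in $\mathcal F$, and

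$$V_f(\epsilon)=\sum_k\Phi(g_k),\qquad\Phi(g)=\int_{\mathbb R}\Big(\max_{[x-\epsilon,x+\epsilon]}g-\min_{[x-\epsilon,x+\epsilon]}g\Big)dx .$$

If $g$ does not change sign, then $2\epsilon\|g\|_\infty\le\Phi(g)\le3\epsilon\|g\|_\infty$. The two priors depend on $\alpha$.

If $\alpha\ge1/2$, take $g(x)=\frac12\theta\Lambda_{\epsilon/2}(x-\epsilon/2)$, with the two laws of $\theta$ from Lemma 5(a). Then $\Phi(g)$ is proportional to $|\theta|$, and its two means differ by at least $c\epsilon^{1+\alpha}/d$.

If $\alpha<1/2$, use Lemma 5(b) with $K=21$. Put $w=\epsilon/(2m)$ and $g(x)=\frac12\sum_ib_i\Lambda_w\{x-(2i-1)w\}$. The mean of $\Phi(g)$ is at least $\epsilon w^\alpha$ under $\nu_1$ and at most $\epsilon w^\alpha/2$ under $\nu_0$. The difference is at least $c\epsilon^{1+\alpha}d^{-2\alpha}$.

In both cases the prior means of $V_f(\epsilon)$ differ by at least $c\epsilon^\alpha d^{-\min(1,2\alpha)}$. The prior standard deviations are at most $C\epsilon^{\alpha+1/2}$, which is of smaller order because $d=O(\log n)$.

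Let $\vartheta$ be the vector of values $f(x_i)/\sigma$ in one cell. It is linear in $\theta$ or $b$, so its moments up to order $d$ agree under the two priors. Also

$$\|\vartheta\|_2^2\le\sigma^{-2}(n\epsilon+1)\epsilon^{2\alpha}\le\rho:=C(\epsilon/h)^{2\alpha}.$$

Let $\ell_0$ and $\ell_1$ be the two mixture likelihood ratios for this cell, relative to pure noise. For fixed means $\vartheta$ and $\vartheta'$, the product of the likelihood ratios has expectation $\exp\langle\vartheta,\vartheta'\rangle$ under pure noise. Expanding the exponential gives

$$E(\ell_1-\ell_0)^2=\sum_{l>d}\frac{\|E_1\vartheta^{\otimes l}-E_0\vartheta^{\otimes l}\|_2^2}{l!}\le4\sum_{l>d}\Big(\frac{e\rho}d\Big)^l .$$

For large $n$ we have $L(h/\epsilon)^{2\alpha}\ge H^{\alpha/2}$. This is clear if $h/\epsilon\ge\log n$. Otherwise it follows from $H\le(\log n)^2$ and $L\ge\log n/(2\log\log n)$.

So for large $A$ we have $e\rho/d\le H^{-\alpha/2}/2$, and the $L_1$ distance for one cell is at most $2H^{-\alpha d/4}$. If also $A\ge4/\alpha$, this is at most $2H^{-L}=2/(nH)$. The sum over the cells is at most $1/(nh\log n)$, which tends to zero. Chebyshev's inequality and Lemma 6 complete the proof. □

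We now return to fractal functions and wavelet shrinkage. For $n$ a power of two, let $\hat f$ be the estimate obtained by soft thresholding at $t_n=\sigma(2\log n/n)^{1/2}$, interpolated linearly between design points.

**Theorem 3** *(a) The lower bounds of Theorems 1 and 2 hold on $\mathcal G$ up to a constant factor. For every estimate there is an $f\in\mathcal G$ at which an error of that order has probability at least $1/3$.*

*(b) There are estimates with $\hat V/V_f(\epsilon_n)\to1$ in probability, uniformly over $\mathcal G$, if and only if*

$$\limsup_{n\to\infty}\frac{\log(1/\epsilon_n)}{\log n}\le\frac1{5-2\Delta}. \tag{10}$$

*(c) If $\epsilon_n\ge n^{-1/(5-2\Delta+\eta)}$ for some $\eta>0$, then $V_{\hat f}(\epsilon_n)-V_f(\epsilon_n)=O_p(r_n)$ uniformly over $\mathcal F$. No estimate has error $o_p(r_n)$ uniformly over $\mathcal G$.*

Proof. (a) The priors of Theorem 2 are supported on functions vanishing outside $[0,1/4]$. In Theorem 1, retain only the cells inside $[0,1/4]$. The bound under $\Pi_0$ is unchanged. Under $\Pi_1$ the windows with $x\le1/8$ give variation at least $w^\alpha/4$, which suffices for large $K$. Now map each function $g$ to $f_0+g/2$ and use (3). Halving the signal is equivalent to adding independent noise, so it cannot increase the total variation distance. Lemma 6 applies.

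(b) Condition (10) is equivalent to $L\to\infty$. If it holds, the upper bounds of Theorems 1 and 2 together give $R_n=o(\epsilon_n^\alpha)$, while $V_f(\epsilon_n)\ge c_*\epsilon_n^\alpha$ on $\mathcal G$. If it fails, then along a subsequence $\epsilon_n\le h$ and $L$ is bounded. By (a) and (1), the relative error then exceeds a positive constant with probability at least $1/3$ for some $f\in\mathcal G$.

(c) We recall the standard supremum-norm argument (Donoho, Johnstone, Kerkyacharian and Picard 1995). With probability tending to one, all noise coefficients are at most $t_n$ in absolute value. On that event soft thresholding errs at level $j$ by at most $\min\{C2^{-j(\alpha+1/2)},2t_n\}$. Hence

$$\|\hat f-f\|_\infty\le n^{-\alpha}+C\sum_j\min(2^{-j\alpha},2^{j/2}t_n)\le C(\log n/n)^{\alpha/(2\alpha+1)}.$$

In the stated range this has the order of $r_n$. Apply (1) and part (a). □

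## 5 Examples

First take $\Delta=3/2$ and a fixed scale $\epsilon\le1/8$. This is the dimension of the Weierstrass function in Wang's first simulation. Theorem 1 gives

$$R_n(\epsilon)\sim(3\sigma^2\log n/n)^{1/4}.$$

The correction $r_n-2a_n$ in (7) vanishes at this dimension. Thus the plain mean oscillation of a suitably tuned kernel smoother is asymptotically minimax, constant included.

Next take the limiting scale $\epsilon=h$, where $L\sim\log n/\log\log n$. On $\mathcal G$ the minimax relative error has order

$$\frac{\log\log n}{\log n}\quad(1<\Delta<3/2),\qquad\Big(\frac{\log\log n}{\log n}\Big)^{4-2\Delta}\quad(3/2<\Delta<2).$$

At the corresponding wavelet level the discrete coefficients are bounded by a constant times the noise level. By Cai and Low (2011, Theorem 1), their absolute sum can be estimated to within a fraction $O(\log\log n/\log n)$ of its natural size $2^{j(1/2-\alpha)}$, whatever the value of $\Delta$.

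So the wavelet sum and the box count, which define the same dimension under (2), differ in statistical difficulty when $\Delta>3/2$. The priors in Theorem 2 show why. Below $3/2$ the hardest feature is the height of one broad bump. Above $3/2$ it is whether a window contains any narrow spike at all.

## 6 Discussion

Two gaps remain. For $h<\epsilon<h(\log n)^5$, a band of $O(\log\log n)$ resolution levels, we have proved consistency but have not found the minimax order. For $\Delta=3/2$ and $\epsilon\le h$, the bounds differ by the factor $(\log2L)^5$. We do not know whether some logarithmic factor is needed in Proposition 1 at $\alpha=1/2$.

The limit (10) concerns the count at a given scale, recovered with ratio tending to one. It is not a limit on estimating the number $\Delta(f)$, which Wang's theorem already obtains from coarser scales.

The kernel and polynomial estimates use $\alpha$, $\sigma$ and the Hölder constant, and the constants in the polynomial estimate are too large for practical samples. Its role is to show that the lower bound is sharp. Wavelet shrinkage needs no knowledge of the smoothness, and it would be useful to know whether an equally simple adaptive rule attains the rate of Theorem 2.
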